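\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{A Note on Random Price Caps\\ in Segmented Bertrand Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Zhang and Zhao (2026) proved that $n\ge2$ Bertrand competitors with a homogeneous good and zero cost earn nothing in equilibrium, however the market is segmented, provided willingness to pay is bounded. We give a short direct proof. It uses one random price cap, the same for every firm and every equilibrium, and one elementary integral.

\medskip
\noindent\emph{Keywords:} Bertrand Competition, Market Segmentation, Bayes Correlated Equilibrium
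\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

\newpage

\section{Introduction}

Consumer data allow a firm to tailor its price to each buyer. When rivals hold correlated data, the data might also help them coordinate their prices. Segmentation is known to matter for profit under monopoly and with differentiated products.\footnote{See \citet{BBM2015} for the former and \citet{RZ2024} for the latter.} Does it matter when rivals sell the same good? \citet{XZZ2026} show that it does not: with finitely many competing firms and bounded willingness to pay, every equilibrium yields zero profit.

Their proof starts from a supposed equilibrium with positive profit and searches the distribution of transaction prices for a firm and a level at which that firm would gain by capping its price. This note shows that no search is needed. We draw the cap at random from a fixed distribution. At every price profile at which the consumer pays anything, the firms' expected gains from adopting this cap then add up to a positive number, and the theorem follows. Section~\ref{sec:discussion} credits the ingredients and, separately from the main proof, considers unbounded willingness to pay.

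\section{Model and Main Result}

The model is that of \citet{XZZ2026}. Firms $i\in N=\{1,\dots,n\}$, with $n\ge2$, face a consumer whose willingness to pay (WTP) $\omega$ has distribution $\mu$ on $[0,\overline\omega]$, where $\overline\omega<\infty$.\footnote{The condition $n\ge2$ is implicit in their paper; a monopolist can earn a positive profit.} A market segmentation profile is a probability kernel $\pi$ that draws signals $\mathbf m\in\mathbb R^n$ given $\omega$. Firm $i$ observes $m_i$ and privately draws a price $p_i\ge0$ from a kernel $\sigma_i(\cdot\,|\,m_i)$, its strategy. Realized profits are measurable functions $q_i(\mathbf p,\omega)\ge0$ such that
\begin{equation}\label{eq:q}
\begin{cases}
q_i(\mathbf p,\omega)=0 & \text{if } p_i>\omega \text{ or } p_i>\min_j p_j,\\[2pt]
\sum_{j} q_j(\mathbf p,\omega)=\min_j p_j & \text{if } \min_j p_j\le\omega .
\end{cases}
\end{equation}
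In particular, ties may be broken in any way. Firm $i$'s expected profit is $Q_i=\E[q_i(\mathbf p,\omega)]$. A strategy profile is a Nash equilibrium if no firm can raise its expected profit by changing only its own strategy.

\begin{theorem}[\citealp{XZZ2026}]\label{thm:main}
Under every market segmentation profile, every Nash equilibrium has $Q_i=0$ for all $i\in N$.
\end{theorem}

\begin{proof}
Choose the unit of money so that $\overline\omega\le1$. Fix an equilibrium and let $r:=\sum_i q_i(\mathbf p,\omega)$ be the consumer's payment. By \eqref{eq:q}, $r$ is the lowest price if that price is at most $\omega$, and is zero otherwise. Thus $0\le r\le\omega\le1$.

Draw a cap $a$ with density $2a$ on $[0,1]$, independently of everything else. Charging $\min\{p_i,a\}$ instead of $p_i$ is a feasible mixed strategy for firm $i$. Let $\hat q_i$ be its realized profit when it alone deviates in this way.
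\begin{itemize}
\item If $a<r$, then $\hat q_i=a$, because $a$ is strictly below $\omega$ and all the original prices.
\item If $a\ge r$, then $\hat q_i\ge q_i$, because either $q_i=0$, or $p_i=r$ and the cap changes nothing.
\end{itemize}
So $\sum_i\hat q_i$ is at least $2a$ in the first case and at least $r$ in the second. Averaging over $a$ gives
\begin{equation}\label{eq:key}
\E\Big[\sum_i\hat q_i\;\Big|\;\mathbf p,\omega\Big]
\;\ge\;\int_0^r 2a\cdot 2a\,da+\int_r^1 r\cdot 2a\,da
\;=\;r+\frac{r^3}{3}.
\end{equation}
In equilibrium $Q_i\ge\E[\hat q_i]$ for each $i$, so
\[
\E[r]=\sum_i Q_i\;\ge\;\sum_i\E[\hat q_i]\;\ge\;\E[r]+\frac{\E[r^3]}{3}.
\]
Hence $r=0$ almost surely. Since $0\le q_i\le r$, every $Q_i$ is zero.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

The density $2a$ has a simple role. Given that the cap undercuts a payment $r$, its mean is $2r/3$, whatever $r$ is. Two firms that deviate separately thus collect $4r/3$ in total, where the whole industry had collected $r$.

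The proof in \citet{XZZ2026} constructs the measure of transaction prices and takes its essential supremum. It then finds a nearby level that is not an atom, selects a firm with a small share of the profit above that level, and computes that firm's gain to reach a contradiction. None of these steps is needed above, because \eqref{eq:key} holds at each $(\mathbf p,\omega)$ separately. For the same reason, atoms and ties require no attention.

The ingredients have precedents. We take the capping deviation from \citet{XZZ2026}, whose theorem extends the zero-profit result of \citet{JS2015} for correlated equilibria. Its mirror image appears in \citet[Lemma~2]{FLN2016} for complete-information first-price auctions, where the threshold and the deviator are again chosen by examining the edge of the support. \citet{BBM2021} use such price cuts, summed across firms, to bound sale prices in a search model, and a recent preprint sums and integrates the analogous constraints for approximate equilibria of first-price auctions.\footnote{\emph{Square-Root Revenue Loss of Approximate Correlated Equilibria in First-Price Auctions}, arXiv:2612.32572 (2026).} Random deviations whose total gain is nonnegative at every action profile are the dual vectors of \citet{NM1990} and \citet{Myerson1997}. Dual solutions for discretized Bertrand games and auctions are constructed by \citet{AB2025} and \citet{IS2026}. What this note adds is the choice of a single cap distribution that reduces Theorem~\ref{thm:main} to \eqref{eq:key}.

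\citet{XZZ2026} also ask whether, with unbounded WTP, segmentation can produce a folk theorem like that of \citet{BM1999}. Averaging over caps does not require a highest price, so it gives a moment condition that rules this out. An example shows that the order of the moment cannot be lowered.

\begin{proposition}\label{prop:unbounded}
Let $n\ge2$, allow $\mu$ to be a distribution on $[0,\infty)$, and put $\alpha=n/(n-1)$.
\begin{enumerate}
\item[(i)] If $\E[\omega^\alpha]<\infty$, the conclusion of Theorem~\ref{thm:main} holds.
\item[(ii)] If $\Pr(\omega>x)=x^{-\alpha}$ for $x\ge1$, there is a market segmentation profile under which, for each $\lambda\in[0,1]$, some Nash equilibrium has $Q_i=\lambda$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) All expected profits are finite, since $\E[\omega]<\infty$. For each fixed cap $a>0$, the two cases in the proof of Theorem~\ref{thm:main} and the equilibrium conditions give
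\[
\E\big[(na-r)\mathbf 1_{\{a<r\}}\big]\le0 .
\]
Fix $b>0$, multiply by $a^{\alpha-2}$, and integrate over $a>b$. Fubini's theorem applies because $\int_0^r|na-r|\,a^{\alpha-2}\,da\le n(n-1)\omega^\alpha$. An antiderivative of $(na-r)a^{\alpha-2}$ is $(n-1)a^{\alpha-1}(a-r)$, so
\[
(n-1)\,b^{\alpha-1}\,\E\big[\max\{r-b,0\}\big]\le0 .
\]
As $b>0$ is arbitrary, $r=0$ almost surely.

(ii) We use the mixed-strategy distribution of \citet{BM1999} as a distribution of signals. Let $m_1,\dots,m_n$ be independent with $\Pr(m_i>x)=x^{-1/(n-1)}$ for $x\ge1$. Then $\omega:=\min_i m_i$ has distribution $\mu$. Take $\pi$ to be the conditional distribution of $\mathbf m$ given $\omega$, and let each firm charge $\lambda m_i$.

For $\lambda=0$, no deviation earns anything. For $\lambda>0$, the lowest price among firm $i$'s rivals is independent of $m_i$, and is at least $p>0$ with probability $\min\{1,\lambda/p\}$. Given $m_i$, no price therefore earns more than $\lambda$ in expectation. The price $\lambda m_i$ is strictly lowest with probability $1/m_i$, and in that event the consumer buys, since $\omega=m_i\ge\lambda m_i$. This price earns exactly $\lambda$, so it is optimal.
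\end{proof}

In (ii), every moment of order below $\alpha$ is finite, and the uniform monopoly price is $1$. Moreover $\E[\omega]=n$, so these equilibria attain every feasible symmetric profit vector, up to extraction of the entire surplus. We leave open exactly which distributions with $\E[\omega^\alpha]=\infty$ permit positive equilibrium profit.

\end{document}
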